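# Traps and the Exact Regret of Temporal Difference-based Adaptive Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long the temporal difference-based adaptive policy of Iki, Horiguchi, Yasuda and Kurano can stay wrong when it explores with probability of order $1/n$ at the $n$-th visit to a state. For every nondegenerate finite Markov decision process under the minorization condition, the number of wrong greedy decisions has a tail of exact order $t^{-\theta}(\log t)^{-3k/2}$. The constants $\theta$ and $k$ are computed from the temporal differences of certain non-optimal policies, called traps, with $\theta=\infty$ if there are none. The expected regret is logarithmic if and only if $\theta\ge1$. For "Toymaker's problem" with the published parameters, it has order $T^{0.981\ldots}(\log T)^{-3/2}$.

**Keywords:** adaptive Markov decision processes, temporal difference method, forced exploration, regret, minorization condition.

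## 1 Introduction and notation

Iki, Horiguchi, Yasuda and Kurano [12] combined temporal difference (TD) learning, estimated transition matrices and forced exploration into an average optimal adaptive policy for Markov decision processes (MDPs). In their experiment on Toymaker's problem [10], the policy still gives probability $0.998$ to a wrong action after $1000$ steps, and has recovered after $5000$. We ask how long such an error can last and what it costs.

Almost sure convergence theorems for this type of update [3, 12, 14] do not answer the question. The guarantees for $\varepsilon$-greedy reinforcement learning in [7, 13] do not give its exact order on a given MDP, and the logarithmic regret of [5] concerns index policies. For bandits, Auer, Cesa-Bianchi and Fischer [1] showed that exploration $c/n$ gives logarithmic regret when $c$ is large enough. Cowan and Katehakis [6] noted that almost sure and expected regret can differ. The closest results on tails are those of Fan and Glynn [8], who found power laws for upper confidence bound rules in bandits, up to factors $t^{o(1)}$.

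We obtain the tail up to constant factors, for MDPs and with the TD estimate in the loop. This gives a necessary and sufficient condition for logarithmic regret, including the critical case. The mechanism is an estimate that confirms itself because the policy does not test it, an idea that goes back to Borkar and Varaiya [4]. Random walks have been used to study greedy bandit rules in, for example, [2].

Let the state space $S$ and the action space $A$ have $N\ge2$ and $K\ge2$ elements. The reward $r(i,a)$ is known. The transition law is unknown and satisfies $q_{ij}(a)\ge\delta>0$. The state and action at time $t$ are $X_t$ and $\Delta_t$, with $X_0$ fixed. Put $\beta=1-N\delta$ and
$$U^av(i)=r(i,a)+\sum_{j}(q_{ij}(a)-\delta)v(j).$$
Call $B\subset S\times A$ *full* if it contains a pair at every state. Then $U_Bv(i)=\max_{a:(i,a)\in B}U^av(i)$ is a monotone $\beta$-contraction in the supremum norm. Denote its fixed point by $h_B$.

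We identify a stationary policy $f$ with its graph, and put $\mathcal H=\{h_f\}$ and $h=h_{S\times A}$. The optimal average reward is $\psi^*=\delta\sum_jh(j)$ (see [12, Section 2]). For $u\in\mathcal H$, define the temporal differences, their means and the improving pairs by
$$Z^u_{ia}(j)=r(i,a)+u(j)-u(i)-\delta\sum_\ell u(\ell),\qquad z^u(i,a)=U^au(i)-u(i),$$
$$D(u)=\{(i,a):z^u(i,a)>0\}.$$
The gaps are $g(i,a)=-z^h(i,a)\ge0$, and $A^*(i)=\{a:g(i,a)=0\}$ is the set of optimal actions.

The MDP is *nondegenerate* if $\min_jZ^u_{ia}(j)\ne0$ for all $u\in\mathcal H$ and $(i,a)\in D(u)$. For given $q$, this holds for all $r$ outside finitely many hyperplanes, since $h_f$ does not depend on $r(i,a)$ when $a\ne f(i)$.

We call $u\in\mathcal H\setminus\{h\}$ a *trap* if $\min_jZ^u_{ia}(j)<0$ for every $(i,a)\in D(u)$. Thus unlucky data can hide every improvement on a trap. For a trap $u$ and $(i,a)\in D(u)$, let
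$$\rho^u_{ia}=\min_{\tau>0}\sum_jq_{ij}(a)e^{-\tau Z^u_{ia}(j)}\in(0,1),$$
with minimizer $\tau^u_{ia}$. Given exploration constants $\lambda_i>0$, put
$$\theta(u)=\sum_{(i,a)\in D(u)}\lambda_i(1-\rho^u_{ia}),\qquad k(u)=|D(u)|,\qquad p_u(x)=\frac{x^{-\theta(u)}}{(1+\log x)^{3k(u)/2}}.\tag{1}$$
Let $(\theta,k)$ be the lexicographic minimum of $(\theta(u),k(u))$ over all traps, and let $p$ be the corresponding $p_u$. If there is no trap, put $\theta=\infty$.

The positive constants $c,C$ may depend on the MDP and the algorithm, but not on time. We write $\asymp$ for equality up to such constants. A sequence is *negligible* if it decays faster than every power. Note that
$$p_u\le Cp,\qquad p_u(x/y)\le p_u(x)/p_u(y)\quad(1\le y\le x).\tag{2}$$

Section 2 collects lemmas that do not involve the algorithm. The main theorems are proved in Section 3 and applied to two examples in Section 4.

## 2 Preliminary lemmas

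**Lemma 1.** *Let $B$ be full and $u\in\mathcal H$.*

*(i) $h_B\in\mathcal H$, and $h_B$ is nondecreasing in $B$.*

*(ii) If $B\cap D(u)=\emptyset$, then $h_B\le u$.*

*(iii) If $h_B=u$, then $B\cap D(u)=\emptyset$, and at every state $B$ contains a pair with $z^u=0$.*

*(iv) The set $D(u)$ determines $u$.*

*Proof.* Parts (i) and (iii) follow from monotonicity and by selecting maximizers in $U_Bh_B=h_B$. For (ii), iterate $U_Bu\le u$. If $D(h_f)=D(u)$, then (iii) and (ii) give $h_f\le u$, so (iv) follows by symmetry. □

Let $W_0=0,W_1,\dots$ be a random walk with i.i.d. steps, and put $w_m=P(W_1\le0,\dots,W_m\le0)$, with $w_0=1$.

**Lemma 2 (Sparre Andersen; see [9, XII.7–8]).** *For $0\le x<1$,*
$$\sum_{m\ge0}w_mx^m=\exp\Big(\sum_{n\ge1}\frac{x^n}{n}P(W_n\le0)\Big).$$
*Exactly $m$ of $W_1,\dots,W_n$ are nonpositive with probability $w_mP(W_1>0,\dots,W_{n-m}>0)$.*

The order $\rho^mm^{-3/2}$ in the next lemma is classical (cf. [11]). We need a version that is uniform in the level $y$.

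**Lemma 3.** *Suppose that $W_1$ takes finitely many values, $EW_1>0$ and $P(W_1<0)>0$. Let $\rho=\min_{\tau>0}Ee^{-\tau W_1}$, with minimizer $\tau$, and let $J(y)=\#\{n\ge0:W_n\le y\}$. Then, for $m\ge0$ and real $y$,*
$$w_m\ge\frac{c\rho^m}{(1+m)^{3/2}},\qquad P\big(J(y)\ge\max(m,1)\big)\le C(1+|y|)^3e^{\tau y}\frac{\rho^m}{(1+m)^{3/2}}.$$

*Proof.* Give each step the density $e^{-\tau W_1}/\rho$. Under the new law $\hat P$ the steps are centered and nonconstant, and
$$P(W_n\le-y)=\rho^n\hat E[e^{\tau W_n};W_n\le-y].$$
By the Berry–Esseen theorem, $\hat P(W_n\in I)\le C/\sqrt n$ for every unit interval $I$. Hence $P(W_n\le0)\le C\rho^n/\sqrt n$. The same theorem gives constants $Q,n_0$ such that $\hat P(-y-Q\le W_n\le-y)\ge c/\sqrt n$ whenever $y\ge0$ and $n\ge n_0+y^2$.

If $W_n\le0$, the cyclic shift of the steps that starts at a maximum of the walk has only nonpositive partial sums. So, for these $y$ and $n$,
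$$P(W_1\le0,\dots,W_n\le0,\ W_n\le-y)\ge\tfrac1nP(W_n\le-y)\ge c\rho^ne^{-\tau y}n^{-3/2}.\tag{3}$$
Since every $w_m$ is positive, the case $y=0$ gives the first assertion.

The sequence $b_n=\rho^{-n}P(W_n\le0)/n$ is $O(n^{-3/2})$. Its $j$-fold convolution at $m$ is therefore at most $Cj(m/j)^{-3/2}(\sum_n b_n)^{j-1}$. Lemma 2 now yields
$$P(J(0)=m+1)\le w_m\le C\rho^m(1+m)^{-3/2}.$$
Summing over $m$ proves the second assertion for $y=0$.

For $y>0$, take $n=n_0+\lceil y^2\rceil$. By the Markov property, $P(J(0)\ge n+m)$ is at least the left side of (3) times $P(J(y)\ge m)$, and the assertion follows.

For $y<0$, the walk reaches $(-\infty,y]$ with probability at most $e^{\tau y}$, because $e^{-\tau W_n}$ is a supermartingale. The overshoot is bounded, so the previous case applies from that time on. □

**Lemma 4.** *Let $u$ be a trap and $x\ge1$. Attach to each state $i$ finitely many labels in $A\cup\{*\}$, all independent. Suppose that the $n$-th label of $i$ equals each $a\in A$ with probability $\pi_{in}$, where*
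$$\Big|\sum_n\pi_{in}-\lambda_i\log x\Big|\le C,\qquad\sum_n\pi_{in}^2\le C.$$
*If $\Phi_{ia}$ counts the labels of $i$ equal to $a$, then*
$$E\prod_{(i,a)\in D(u)}(\rho^u_{ia})^{\Phi_{ia}}(1+\Phi_{ia})^{-3/2}\asymp p_u(x).$$

*Proof.* By independence,
$$E\prod_{D(u)}(\rho^u_{ia})^{\Phi_{ia}}=\prod_{i,n}\Big(1-\pi_{in}\sum_{a:(i,a)\in D(u)}(1-\rho^u_{ia})\Big)\asymp x^{-\theta(u)},$$
since each factor is at least $\min\rho^u_{ia}>0$. Use the normalized random product as a density. Under the new law the labels remain independent, and $1+\hat E\Phi_{ia}\asymp1+\log x$.

Chernoff's bound gives $\hat E(1+\Phi_{ia})^{-3k(u)/2}\le C(1+\log x)^{-3k(u)/2}$, so Hölder's inequality gives the upper bound. The lower bound follows from Jensen's inequality applied to $(1+\sum\Phi_{ia})^{-3k(u)/2}$. □

## 3 Tail and regret of the TD-based adaptive policy

Let $N_t(i)$ and $N_t(i,a)$ count the occurrences of $i$ and $(i,a)$ before time $t$. Let $\tilde q^t_{i\cdot}(a)$ be the empirical law of the corresponding transitions, or a fixed probability vector if $N_t(i,a)=0$. The policy of [12] is as follows.

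**Algorithm $(*)$:**

1. Start with $t=0$ and $v_0\equiv0$.
2. Let $i=X_t$. The greedy action $\tilde a_t$ is the first maximizer, in a fixed order, of $r(i,a)+\sum_j\tilde q^t_{ij}(a)v_t(j)$.
3. Play each $a\neq\tilde a_t$ with probability $e_i(N_t(i))$, and otherwise play $\tilde a_t$.
4. Update only the coordinate $i$, by
$$v_{t+1}(i)=(1-\gamma_t)v_t(i)+\gamma_t\Big(r(i,\Delta_t)+v_t(X_{t+1})-\delta\sum_\ell v_t(\ell)\Big).$$
Increase $t$ by one and go to step 2.

We assume the following throughout. As in the experiment of [12], exploration is indexed by the number of visits to the state.

**Condition (A)**

(i) $0<e_i(n)\le1/K$ and $e_i(n)=\lambda_i/n+O(n^{-2})$.

(ii) The step size $\gamma_t$ is a function of $(X_0,\Delta_0,\dots,X_t)$, and for some $\alpha\in(0,1]$,
$$c(t+1)^{-\alpha}\le\gamma_t\le\min\{1,\,C(N_t(X_t)+1)^{-\alpha}\}.$$

(iii) The MDP is nondegenerate.

Let $L_t$ be the number of $s<t$ with $\Delta_s=\tilde a_s\notin A^*(X_s)$, and let $L=\lim_t L_t$. As in [12], the first action may be drawn from any positive law. This changes the probabilities of histories only by bounded factors, so we ignore it in the tail estimates.

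We construct the process from independent *marks* $M_n(i)$, $n\ge0$, and *samples* $Y_n(i,a)$, $n\ge1$. The mark $M_n(i)$ equals each $a\in A$ with probability $e_i(n)$, and is $*$ otherwise. At time $t$ we read $M_{N_t(X_t)}(X_t)$. If it is an action, we play it and call the step *forced*. Otherwise we play $\tilde a_t$. The $n$-th play of $(i,a)$ leads to the state $Y_n(i,a)$, which has law $q_{i\cdot}(a)$.

Let $\mathcal F_t$ be generated by the variables read before time $t$. Given $\mathcal F_t$, the unread variables retain their joint law. Put
$$W^u_{ia}(n)=\sum_{m=1}^nZ^u_{ia}(Y_m(i,a)),\qquad\tilde z^u_t(i,a)=\sum_j\tilde q^t_{ij}(a)Z^u_{ia}(j),$$
so that $W^u_{ia}(N_t(i,a))=N_t(i,a)\,\tilde z^u_t(i,a)$.

We also use a *restricted* algorithm, in which step 2 ignores the pairs of a set $D^0=D(u)$. Lemmas 5–7 hold for both algorithms, with $D^0=\emptyset$ for the original one.

For an array $\varphi=(\varphi_{ia}(j))$, define
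$$\mu_{ia}(\varphi)=\sum_jq_{ij}(a)e^{-\varphi_{ia}(j)},\qquad\Lambda(\varphi)=\sum_{i,a}\lambda_i(1-\mu_{ia}(\varphi)),$$
$$V_t(\varphi)=\exp\Big(-\sum_{s<t}\varphi_{X_s\Delta_s}(X_{s+1})\Big).$$
Call $\varphi$ *admissible* if all $\mu_{ia}(\varphi)\le1$. For a trap $u$ and $\eta\ge0$, let $\varphi^u_{ia}=\tau^u_{ia}(Z^u_{ia}-\eta)$ on $D(u)$, and $\varphi^u_{ia}=0$ elsewhere. Part (ii) of the next lemma will show that passing through two traps costs strictly more than the exponent $\theta$.

**Lemma 5.** *(i) If $\varphi$ is admissible, then $V_t(\varphi)$ is a supermartingale. For every stopping time $\sigma$ and $x>0$,*
$$E\big[V_\sigma(\varphi);\ \sigma<\infty,\ \min_iN_\sigma(i)\ge x\big]\le Cx^{-\Lambda(\varphi)}.$$

*(ii) If $\theta<\infty$, there are $\chi>0$ and $\theta'>\theta$ such that the following holds for all small $\eta>0$. For all traps $u,u'$, the arrays $\varphi^u$ and $\varphi^u+\chi\varphi^{u'}$ are admissible, and $\Lambda(\varphi^u+\chi\varphi^{u'})\ge\theta'$ if $u\ne u'$.*

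*Proof.* At $X_t=i$, every action has probability at least $e_i(N_t(i))$. Hence both $V_t(\varphi)$ and
$$V_t(\varphi)\exp\Big(\sum_{i,a}(1-\mu_{ia}(\varphi))\sum_{n<N_t(i)}e_i(n)\Big)$$
are supermartingales. Optional stopping gives (i).

For (ii), first take $\eta=0$. Then $\Lambda(\varphi^u)=\theta(u)$, and $\nabla\Lambda(\varphi^u)\cdot\varphi^u=0$ by the choice of $\tau^u_{ia}$. The function $\Lambda$ is strictly concave, and $\varphi^u\ne\varphi^{u'}$ for $u\ne u'$ by Lemma 1(iv). So if $\theta(u)=\theta$, then
$$0\le\Lambda(\varphi^{u'})-\Lambda(\varphi^u)<\nabla\Lambda(\varphi^u)\cdot\varphi^{u'}.$$
Thus $\Lambda(\varphi^u+\chi\varphi^{u'})>\theta$ for all small $\chi>0$. If $\theta(u)>\theta$, this holds by continuity.

For small $\chi$ and any traps $u,u'$, we have $\mu_{ia}(\varphi^u+\chi\varphi^{u'})<1$ on $D(u)$ by continuity, and on $D(u')\setminus D(u)$ by convexity. Elsewhere it equals $1$. Fix such a $\chi$. These strict inequalities, and $\mu_{ia}(\varphi^u)<1$ on $D(u)$, persist for small $\eta$. □

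Fix $\eta>0$ small enough for Lemma 5 and for two further properties:

- $z^u>2\eta$ on $D(u)$, for all $u\in\mathcal H$.
- Every $u\in\mathcal H\setminus\{h\}$ that is not a trap has a pair in $D(u)$ with $\min_jZ^u_{ia}(j)>\eta$.

The second is possible by nondegeneracy. Put
$$\mathcal T_t(u)=\{\tilde z^u_t\le\eta\text{ on }D(u)\},\qquad V^u_t=V_t(\varphi^u).$$
If $u\ne h$ and $\mathcal T_t(u)$ occurs, then $u$ is a trap and $V^u_t\ge1$. Since $(1+\chi)\varphi^u$ is admissible, Hölder's inequality gives, for every event $\mathcal E$,
$$E[V^u_t;\mathcal E]\le P(\mathcal E)^{\chi/(1+\chi)}.\tag{4}$$

**Lemma 6.** *Take labels as in Lemma 4 that are functions of the marks with index at least $b$. Let $\mathcal E$ be the event that, for each $(i,a)\in D(u)$, at least $\max(\Phi_{ia},1)$ integers $n\ge N_b(i,a)$ satisfy $W^u_{ia}(n)\le1$. Then $P(\mathcal E\mid\mathcal F_b)\le CV^u_b\,p_u(x)$.*

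*Proof.* These marks are unread at time $b$. Condition on them and on $\mathcal F_b$. Apply Lemma 3 to the independent remaining walks, with $y=1-W^u_{ia}(N_b(i,a))$. We have
$$(1+|y|)^3\le C(1+N_b(i,a))^3\le C\exp(\tau^u_{ia}\eta N_b(i,a)).$$
So the factors involving $y$ have product at most $CV^u_b$. Now average over the labels by Lemma 4. □

Next we show that the TD estimate follows the optimal value of the well-sampled actions. For a *horizon* $t$ and $\sqrt t\le s\le t$, put
$$B_s=\{(i,a):N_s(i,a)\ge t^{\alpha/8}\},\qquad H_s=h_{B_s}.$$
For a fixed horizon, $H_s$ is nondecreasing in $s$ wherever it is defined.

**Lemma 7.** *There are $\kappa,C_1>0$ and events $G_t\in\mathcal F_t$, with $P(G_t^c)$ negligible, on which the following hold for the horizon $t$.*

*(i) Every $B_s$ is full, $\min_iN_t(i)\ge\delta t/2$, and at most $\log^2t$ steps before $t$ are forced. Also, $\sqrt{N_s(i,a)}\,\|\tilde q^s_{i\cdot}(a)-q_{i\cdot}(a)\|_1\le\log t$ for all pairs and all $s\le t$.*

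*(ii) If $H_s=u$ throughout $[s_0,s_1]\subset[\sqrt t,t]$, then $\|v_{s_1}-u\|\le C(s_0/s_1)^\kappa$. If moreover $s_1\ge2s_0$, then some $l\in[s_1-t^{1/4},s_1)$ satisfies $\tilde z^u_l\le C(s_0/s_1)^\kappa$ on $D(u)\setminus D^0$.*

*(iii) Every interval $[s,C_1s]\subset[\sqrt t,t]$ contains a time $l$ with $\tilde z_l^{H_l}\le\eta$ on $D(H_l)\setminus D^0$.*

*Proof.* We take $G_t=\emptyset$ for $t$ below a constant, which may be enlarged later.

*Step 1: the events.* Put $\bar\gamma_l(i)=\gamma_lI_{\{X_l=i\}}$ and $\xi_l=v_l(X_{l+1})-\sum_jq_{X_lj}(\Delta_l)v_l(j)$. Then
$$v_{l+1}(i)=(1-\bar\gamma_l(i))v_l(i)+\bar\gamma_l(i)\big(U^{\Delta_l}v_l(X_l)+\xi_l\big),$$
and therefore
$$1+\|v_{l+1}\|\le(1+C\gamma_l)(1+\|v_l\|).\tag{5}$$
Let $s^-=s-\lceil s^\alpha/2\rceil$. Call the block $[s^-,s)$ *regular* if:

- $\min_iN_{s^-}(i)\ge\delta s^-/2$;
- every state is visited at least $\delta s^\alpha/4$ times in the block;
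- the sums $\Xi_l(i)=\sum_{s^-\le n<l}\bar\gamma_n(i)\xi_n$ satisfy $\|\Xi_l\|\le s^{-\alpha/4}(1+\|v_{s^-}\|)$ for $s^-\le l\le s$.

Under the first condition, $\gamma_l\asymp s^{-\alpha}$ in the block, and (5) gives $1+\|v_l\|\le C(1+\|v_{s^-}\|)$ there. The $\xi_l$ are martingale differences, and at each step every state has conditional probability at least $\delta$. By the Azuma–Hoeffding inequality, the block is irregular with probability at most $Cs\exp(-cs^{\alpha/2})$.

Put $t_*=\exp\sqrt{\log t}$. Let $G_t$ require the three inequalities in (i), regularity of all blocks with $t_*\le s\le t$, and a visit to every state in any $\lceil\log^2t\rceil$ consecutive times of $[0,t]$. The last requirement makes each $B_s$ full. The expected number of marks other than $*$ with index below $t$ is $O(\log t)$. So the bounds of Chernoff and Hoeffding show that $P(G_t^c)$ is negligible. From now on we work on $G_t$.

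*Step 2: one block.* Let $u\in\mathcal H\cup\{0\}$ and $y_l=U^{\Delta_l}v_l(X_l)-u(X_l)$. Suppose that $|y_l|\le\beta\|v_l-u\|+\omega$ at all but $m$ times of a regular block. We claim that
$$\|v_s-u\|\le(1-c)\|v_{s^-}-u\|+C\Omega,\quad\text{where }\ \Omega=\omega+(s^{-\alpha/4}+ms^{-\alpha})(1+\|v_{s^-}\|).\tag{6}$$
At the $m$ other times, replace $(y_l,\xi_l)$ by $(0,y_l+\xi_l)$. The modified sums satisfy $\|\Xi_l\|\le C\Omega$. For $x_l=v_l-u-\Xi_l$ we have
$$x_{l+1}(i)=(1-\bar\gamma_l(i))x_l(i)+\bar\gamma_l(i)(y_l-\Xi_l(i)),\qquad|y_l-\Xi_l(i)|\le\beta\|x_l\|+C'\Omega.$$
Let $Q=\|v_{s^-}-u\|+2C'\Omega/(1-\beta)$. By induction, $\|x_l\|\le Q$ and $|y_l-\Xi_l(i)|\le(1+\beta)Q/2$. Over the block, $\prod_l(1-\bar\gamma_l(i))\le e^{-c}$ for every $i$. Hence $\|x_s\|\le(1-c)Q$, which gives (6).

*Step 3: boundedness.* Take $u=0$, $\omega=\|r\|$ and $m=0$ in (6). For large $t$ this gives $\|v_s\|\le(1-c)\|v_{s^-}\|+C$ on $[t_*,t]$.

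Let $\Gamma(s)=\sum_{1\le n\le s}n^{-\alpha}$. By (5), $\|v_s\|\le e^{C\Gamma(t_*)}$ for $s\le t_*$. Going backwards from $s\ge\sqrt t$ to below $t_*$ takes at least $c(\Gamma(\sqrt t)-\Gamma(t_*))$ blocks. Since $\Gamma(t_*)=o(\Gamma(\sqrt t))$, we get $\|v_s\|\le C$ on $[\sqrt t,t]$.

*Step 4: proof of (ii).* Call $l<t$ *exceptional* if the step is forced or $N_l(X_l,\Delta_l)<t^{\alpha/8}$. There are at most $Ct^{\alpha/8}$ such times. Pairs in $B_l$ have estimation error at most $t^{-\alpha/20}$. None of them is in $D^0$, whose pairs are played only when forced.

At a nonexceptional $l\in[s_0,s_1)$, the pair played is greedy and lies in $B_l$. Hence
$$|U^{\Delta_l}v_l(X_l)-U_{B_l}v_l(X_l)|\le Ct^{-\alpha/20}.$$
As $U_{B_l}u=u$, inequality (6) holds on each block inside $[s_0,s_1]$, with $\Omega\le Ct^{-\alpha/20}$. Since $s^-\ge s/3$, at least $\lfloor\log_3(s_1/s_0)\rfloor$ successive blocks fit in this interval. Also $t^{-\alpha/20}\le(s_0/s_1)^{\alpha/10}$. Iteration proves the first assertion.

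The interval $[s_1-t^{1/4},s_1)$ contains $\lceil\log^2t\rceil$ consecutive nonexceptional times. By Lemma 1(iii), no pair of $D(u)$ is played during this stretch, so $\tilde z^u_l$ does not change on $D(u)$. Every state $i$ is visited at some time $l$ of the stretch. For $(i,a)\in D(u)\setminus D^0$, greediness then gives
$$\tilde z^u_l(i,a)\le\tilde z^u_l(i,\Delta_l)+2\|v_l-u\|\le Ct^{-\alpha/20}+C(s_0/l)^\kappa.$$
This proves the second assertion.

*Step 5: proof of (iii).* The set $B_s$ changes at most $NK$ times. For an integer $Q\ge2$, it is therefore constant on one of the intervals $[Q^n\lceil s\rceil,Q^{n+1}\lceil s\rceil]$, $0\le n\le NK$. Choose $Q$ with $CQ^{-\kappa}\le\eta$ and apply (ii). □

The next two lemmas give matching bounds for the original algorithm.

**Lemma 8.** *For every trap $u$, $P(\mathcal T_s(u)\text{ occurs for some }s\ge t)\le Cp(t)$.*

*Proof.* Call $s$ a *break* if $G_s$ fails or $\mathcal T_s(u')$ occurs for a trap $u'\ne u$. Call $l$ a *check* if $\mathcal T_l(u)$ occurs and $W^u_{ia}(N_l(i,a))\le1$ on $D(u)$. Choose $\zeta\in(0,1/2)$ with $\theta/(1-\zeta)<\theta'$.

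*Claim. If $\mathcal T_s(u)$ occurs and $[s^{1-\zeta},s]$ contains no break, then $[s-s^{1/4},s)$ contains a check.*

To see this, use Lemma 7 with horizon $s$. On $D(u)$ we have $z^u-\tilde z^u_s>\eta$, so $N_s(i,a)\le C\log^2s$ there. Hence $B_s\cap D(u)=\emptyset$ and $H_s\le u$.

By Lemma 7(iii), $\mathcal T_l(H_l)$ occurs for some $l\in[s^{1-\zeta},C_1s^{1-\zeta}]$. Since $H_l\le u$, we have $H_l\ne h$, so $H_l$ is a trap. As $l$ is not a break, $H_l=u$. By monotonicity, $H=u$ on $[l,s]$. Lemma 7(ii) now gives a time in $[s-s^{1/4},s)$ at which $\tilde z^u\le Cs^{-\kappa\zeta}$ on $D(u)$. The sample counts there are $O(\log^2s)$, so this time is a check. The claim follows.

Let $\sigma_j$ be the first break at or after $2^j$, and let $\mathcal B_j=\{\sigma_j<2^{j+1}\}$. Then
$$E[V^u_{\sigma_j};\mathcal B_j]\le C2^{-j\theta'}.\tag{7}$$
Indeed, the part on which $G_{\sigma_j}$ fails is at most $\sum_{s\ge2^j}E[V^u_s;G_s^c]$, which is negligible in $2^j$ by (4). On the remaining part, $\min_iN_{\sigma_j}(i)\ge\delta2^{j-1}$ and $V^{u'}_{\sigma_j}\ge1$ for some trap $u'\ne u$. There $V^u_{\sigma_j}\le V_{\sigma_j}(\varphi^u+\chi\varphi^{u'})$, and Lemma 5 applies.

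Let $\mathcal A_j$ be the event that, for some $t'\ge t$, $\mathcal T_{t'}(u)$ occurs and the last break up to $t'$ lies in $[2^j,2^{j+1})$. Then $\mathcal A_j\subset\mathcal B_j$. All small times are breaks, so for large $t$ the events $\mathcal A_j$ with large $j$ cover the event in the lemma. Put $b=b_j=\lceil2^{(j+1)/(1-\zeta)}\rceil$. It is enough to prove
$$P(\mathcal A_j)\le C2^{-j\theta'}p(t)/p(b_j),\tag{8}$$
because $\sum_j2^{-j\theta'}/p(b_j)<\infty$.

Suppose first that $2b>t$. On $\mathcal A_j$, the supermartingale $V^u$ is at least $1$ at some time from $\sigma_j$ on. The maximal inequality and (7) give $P(\mathcal A_j)\le C2^{-j\theta'}$, which implies (8).

Now suppose that $2b\le t$. On $\mathcal A_j$, apply the claim repeatedly, going backwards from $t'$ until the time falls below $b$. This shows that every $s\in[b,t]$ has a check in $[s-2s^{1/4},s)$. Also, $G_s$ occurs for all these $s$.

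For each state $i$ and each integer $\ell$ with $b\le\ell^4$ and $(\ell+1)^4\le\delta t/2$, define a label as the first mark other than $*$ among
$$M_n(i),\qquad\ell^4\le n<(\ell+1)^4-\ell^2.$$
If there is none, the label is $*$. It equals each action with probability $4\lambda_i/\ell+O(\ell^{-2})$. So these labels satisfy the hypotheses of Lemma 4 with $x=t/b$.

Let $s$ be the time at which $M_{(\ell+1)^4-1}(i)$ is read. On $\mathcal A_j$ we have $b\le s<t$ and $\delta s/2\le N_s(i)<(\ell+1)^4$. Hence $2s^{1/4}<\ell^2$. Thus a check occurs after all marks defining this label are read, and before any mark defining the next label is read.

Each label of $i$ equal to $a$ forces a new play of $(i,a)$. It therefore gives a new integer $n>N_b(i,a)$ with $W^u_{ia}(n)\le1$. If there is no such label, the check just before $t$ still gives one such integer $n\ge N_b(i,a)$. So $\mathcal A_j$ is contained in the event of Lemma 6. Since $\mathcal B_j\in\mathcal F_b$,
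$$P(\mathcal A_j)\le CE[V^u_b;\mathcal B_j]\,p_u(t/b)\le CE[V^u_{\sigma_j};\mathcal B_j]\,p(t/b).$$
Now (7) and (2) give (8). □

**Lemma 9.** *Let $u$ be a trap. For all large $t$,*
$$P\big(\|v_t-u\|\le Ct^{-\kappa/2},\ L_t\ge\delta t/4\big)\ge cp_u(t).$$

*Proof.* Write $u=h_f$, and first run the restricted algorithm with $D^0=D(u)$. Choose $\nu>0$ with $\min_jZ^u_{ia}(j)\le-\nu$ on $D(u)$. Let $n_{ia}$ be the number of $n<t$ with $M_n(i)=a$. Let $\mathcal E_t$ be the event that:

(a) the first $Kn_0$ marks of each state contain each action $n_0$ times;

(b) $|W^{u'}_{i,f(i)}(n)/n-z^{u'}(i,f(i))|\le\eta$ for all $i\in S$, $u'\in\mathcal H$ and $n\ge n_0$;

(c) $W^u_{ia}(n)\le-\nu$ for all $(i,a)\in D(u)$ and $1\le n\le n_{ia}$.

By the strong law, we can fix $n_0\ge1$ so that (b) has positive probability. Since $f\cap D(u)=\emptyset$, (b) is independent of (a) and (c). Condition (c) holds if each walk has first step at most $-\nu$ and does not exceed that position through step $n_{ia}$. Lemmas 3 and 4 therefore give $P(\mathcal E_t)\ge cp_u(t)$.

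Pairs of $D(u)$ are played only when forced. So, for $1\le s\le t$, the event $\mathcal E_t$ is contained in the event of Lemma 6 at time $s$, with the marks of index in $[s,t)$ as labels. By (4) and (2),
$$P(\mathcal E_t\cap G_s^c)\le CP(G_s^c)^{\chi/(1+\chi)}\,p_u(t)/p_u(s).$$
The coefficients of $p_u(t)$ are summable in $s$. Hence, for a large constant $b$ independent of $t$, the event $\mathcal E_t\cap\bigcap_{b\le s\le t}G_s$ has probability at least $cp_u(t)$.

On this event, take $s\in[b,t]$ as the horizon. At most $\log^2s$ steps have been forced, so $B_s\cap D(u)=\emptyset$ and $H_s\le u$. Choose $l\in[\sqrt s,C_1\sqrt s]$ as in Lemma 7(iii), and put $u'=H_l$. Since $B_l$ is full, all marks in (a) have been read by time $l$.

A pair in $f\cap D(u')$ would lie outside $D^0$, and so would satisfy $\tilde z^{u'}_l\le\eta$. This contradicts (a), (b) and $z^{u'}>2\eta$. Thus $f\cap D(u')=\emptyset$, and $u\le u'$ by Lemma 1. Therefore $H=u$ on $[l,s]$, and $\|v_s-u\|\le Cs^{-\kappa/2}$.

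By Lemma 1(iii), every state has a pair in $B_s$ with $\tilde z^u_s\ge-Cs^{-\alpha/20}$. By (c), $\tilde z^u_s\le-\nu/\log^2s$ on $D(u)$. For large $b$, no pair of $D(u)$ can then be a maximizer in the *unrestricted* step 2. So the two greedy rules agree throughout $[b,t]$.

Some state $i_0$ satisfies $\{i_0\}\times A^*(i_0)\subset D(u)$. Otherwise an optimal policy would avoid $D(u)$, giving $h\le u$. Every unforced visit to $i_0$ in $[b,t)$ is a wrong greedy decision, so
$$L_t\ge\delta t/2-b-\log^2t\ge\delta t/4.$$

Finally, consider the histories $(X_0,\Delta_0,\dots,X_t)$ produced on our event. The estimates are the same functions of the history in both algorithms, and along these histories the action probabilities agree from time $b$ on. Before time $b$, the original algorithm gives every action probability at least $\min_{i,\,n<b}e_i(n)>0$. So each such history has at least a constant times its restricted probability. □

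**Theorem 1.** *Suppose that Condition (A) holds and that a trap exists. For every sufficiently small $d>0$, as $t\to\infty$,*
$$P(\|v_t-h\|>d)\ \asymp\ P\Big(\sup_{s\ge t}\|v_s-h\|>d\Big)\ \asymp\ P(L>t)\ \asymp\ t^{-\theta}(\log t)^{-3k/2}.$$
*If there is no trap, all three probabilities are negligible.*

*Proof.* The lower bounds follow from Lemma 9 for a trap with $p_u=p$, since $p(Ct)\asymp p(t)$.

For the upper bounds, let $4d$ be smaller than every positive gap. Call a time $s$ *settled* if $\|v_s-h\|\le d$ and every state $i$ has an action $a\in A^*(i)$ with $\tilde z^h_s(i,a)\ge-d$.

Take a large constant $Q$ and a large $s$. On $G_s$, Lemma 7(iii) gives $l\in[s/(C_1Q),s/Q]$ at which $\mathcal T_l(H_l)$ occurs. Either $H_l$ is a trap, or $H=h$ throughout $[l,s]$. In the second case $s$ is settled, by Lemmas 7(i), 7(ii) and 1(iii). So, by Lemma 8, the last unsettled time $\sigma$ satisfies
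$$P(\sigma\ge t)\le\sum_{s\ge t}P(G_s^c)+Cp\big(t/(C_1Q)\big)\le Cp(t).$$
If there is no trap, only the first sum is present. This proves the assertions about $v_t$.

At a settled time $s$ counted by $L$, the pair $(i,a)$ played has $\tilde z^h_s(i,a)\ge-3d>z^h(i,a)+d$. So $n=N_s(i,a)$ is either zero or satisfies $W^h_{ia}(n)/n>z^h(i,a)+d$. Each triple $(i,a,n)$ is used at most once. By Hoeffding's inequality, the number $L'$ of such triples has an exponential tail. Since $L\le\sigma+1+L'$, the bound for $L$ follows. □

Define the expected regret and the cost of exploration by
$$R_T=T\psi^*-E\sum_{t<T}r(X_t,\Delta_t),\qquad C_0=\sum_{i,a}\lambda_i\,g(i,a).$$

**Theorem 2.** *Suppose that Condition (A) holds.*

*(i) With probability 1, $\sum_{t<T}g(X_t,\Delta_t)=(C_0+o(1))\log T$.*

*(ii) If $1\le\theta\le\infty$, then $R_T=C_0\log T+O(1)$.*

*(iii) If $\theta<1$, then $R_T\asymp T^{1-\theta}(\log T)^{-3k/2}$.*

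*Proof.* We have $\delta T/2\le N_T(i)\le T$ outside an event of negligible probability. So, by the Borel–Cantelli lemma and the strong law for independent indicators, the number of forced plays of $(i,a)$ is almost surely asymptotic to $\lambda_i\log T$. The other steps contribute at most $CL<\infty$. This proves (i).

Telescoping $h$ gives $R_T=E\sum_{t<T}g(X_t,\Delta_t)+O(1)$. For $t\ge1$, write $e=e_{X_t}(N_t(X_t))$. Given the history, the expected gap is
$$e\sum_ag(X_t,a)+(1-Ke)\,g(X_t,\tilde a_t).$$
The first terms have expected sum $C_0\log T+O(1)$. The second terms have expected sum between $0$ and $CE\min(L,T)$.

If $\theta\ge1$, Theorem 1 gives $EL<\infty$. This includes $\theta=1$, because $3k/2>1$. So (ii) holds.

If $\theta<1$, then $E\min(L,T)\le CTp(T)$. Conversely, Lemma 9 gives $R_T\ge cEL_T-C\ge cTp(T)-C$. This proves (iii). □

The constants $\theta$ and $k$ do not depend on the step sizes or on the initial estimate of $q$. Within Condition (A), tuning the TD update therefore cannot change the order of the regret.

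## 4 Numerical examples

Let $S=A=\{1,2\}$, and write a policy as $f=(f(1),f(2))$. Put
$$d_f=h_f(1)-h_f(2)=\frac{r(1,f(1))-r(2,f(2))}{q_{12}(f(1))+q_{21}(f(2))},$$
which is positive in the examples below. Then
$$Z^{h_f}_{ia}(j)=d_f\,(I_{\{j=1\}}-x),\qquad x=q_{i1}(f(i))+\frac{r(i,f(i))-r(i,a)}{d_f}.$$
With $y=q_{i1}(a)$, the pair $(i,a)$ is improving when $y>x$. If also $x>0$, then
$$\rho=\Big(\frac yx\Big)^x\Big(\frac{1-y}{1-x}\Big)^{1-x}.$$

In Toymaker's problem, the pairs $(1,1),(1,2),(2,1),(2,2)$ have $q_{i1}(a)=0.5,\ 0.8,\ 0.4,\ 0.7$ and rewards $6,\ 4,\ -3,\ -5$. The optimal policy is $(2,2)$, and both non-optimal actions have gap $1$. The problem is nondegenerate, and the other three policies are traps.

| policy $f$ | $d_f$ | improving pair | $x$ | $y$ | $1-\rho$ |
|---|---|---|---|---|---|
| $(1,2)$ | $55/6$ | $(1,2)$ | $79/110$ | $0.8$ | $0.01898$ |
| $(2,1)$ | $35/3$ | $(2,2)$ | $4/7$ | $0.7$ | $0.03622$ |
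| $(1,1)$ | $10$ | $(1,2)$ | $0.7$ | $0.8$ | $0.02777$ |
| | | $(2,2)$ | $0.6$ | $0.7$ | $0.02233$ |

**Table 1.** Traps in Toymaker's problem.

The experiment in [12] uses $e_i(n)=1/(n+3)$ and step size $(n/1000+10)^{-1}$. So Condition (A) holds with $\lambda_1=\lambda_2=\alpha=1$. Table 1 gives $\theta=0.01898\ldots$ and $k=1$, and hence
$$R_T\asymp T^{0.981\ldots}(\log T)^{-3/2},$$
although the sum of the gaps is almost surely asymptotic to $2\log T$. These are asymptotic statements, and we have not estimated the implied constants. The dominant trap $(1,2)$ is the policy recorded at $t=10^3$ in Table 2 of [12].

With a common exploration constant $\lambda$, the regret is logarithmic exactly when $\lambda\ge1/0.01898\ldots\approx52.7$. No constant works for all transition laws with $\delta=0.1$. Indeed, as $q_{11}(2)$ decreases to $79/110$, the first row of Table 1 gives $\theta\to0$ for every fixed $\lambda$.

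The second example shows that the minimum defining $\theta$ cannot be restricted to policies with a single wrong action. Let action 1 keep the current state with probability $0.9$, and let action 2 change it with probability $0.9$. Take the rewards $10,\ 18,\ 0,\ 2$, in the same order as above. The optimal policy is $(2,2)$.

The policies $(1,2)$ and $(2,1)$ have improving pairs with $x=-1/10$ and $x=-1/90$ respectively, so neither is a trap. The only trap is $(1,1)$, which is wrong in both states. Its one improving pair has $x=0.06$ and $y=0.9$. For $\lambda_1=\lambda_2=1$, Theorem 2 gives $R_T\asymp T^{0.143\ldots}(\log T)^{-3/2}$.
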